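# Policies That Are Fair for Many Discount Factors at Once in Multiobjective Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that serves several users must fix a discount factor before it can decide what is fair to them, and the application rarely dictates this choice. With one objective the choice is harmless, because a Blackwell-optimal policy is optimal for all discount factors near 1 and for the average reward. We ask for how many discount factors a single policy can maximize the generalized Gini welfare function. For every finite transition model and almost every reward function, the answer takes one of three forms. Given a sequence $\gamma_n\uparrow1$, a policy that is exactly optimal for all large $n$ exists always, or never, or if and only if $\sum_n(1-\gamma_n)<\infty$. In the last case, the loss of a single policy can decay like $e^{-c/(1-\gamma)}$, a largest exponent $c$ exists, and finite memory gives at best polynomial decay. In unichain models the answer is almost never "never", so the error incurred by optimizing discounted instead of average rewards can be made exactly zero.

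## 1 Introduction

Automated controllers often share a resource among users, such as green time among roads or bandwidth among hosts. Siddique, Weng and Zimmer (2020) proposed that such a controller maximize the generalized Gini welfare function (GGF) of the users' expected returns. They treated both discounted and average rewards, and studied how much average-reward welfare is lost by a policy that is optimal for a discount factor $\gamma$.

One may wonder whether these criteria have to be traded off at all. With a single objective they do not, since one policy is optimal for all $\gamma$ near 1 and for the average reward (Blackwell, 1962). A fair optimum, however, often makes two users exactly equal, and the compensation that equalizes them depends on $\gamma$. Equality for all $\gamma$ near 1 forces equal expected rewards at every time step, which an unequal first step already rules out.

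Blackwell's theorem therefore fails, and we ask by how much. Can one policy be exactly fair for both $\gamma=0.99$ and $\gamma=0.999$? Can it be so for infinitely many discount factors, and for the average reward too? We find a regime with no single-objective counterpart, in which each discount factor $\gamma$ uses up $1-\gamma$ of a finite budget. There, one policy can be optimal for all large horizons $1/(1-\gamma)$ that are perfect squares, but none is optimal for all large integer horizons.

The paper makes four contributions:

1. We formulate the problem of being fair for many discount factors at once (Section 3).
2. We solve it for all instances with a unique optimal occupation measure, which includes almost all reward functions on any finite model (Section 3.1). We show that (1) there are three types of instances, (2) one budget governs both exact optimality and the decay of the loss, and (3) in almost all unichain instances, discounted and average optimality are compatible.
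3. We construct policies that attain these guarantees, without assuming ergodicity or aperiodicity (Section 4).
4. We show on two-state examples that both new types occur for open sets of rewards (Section 5).

## 2 Background

We review occupation measures, their multiobjective extension and GGF.

**Notations.** The norm $\|\cdot\|$ is the maximum norm and $\mathbb D$ is the open unit disc. The generating function of a sequence $(x_t)_{t\ge0}$ is $\hat x(z)=\sum_t x_tz^t$. Constants may depend on the instance.

### 2.1 Markov Decision Processes

A Markov decision process (MDP) has a finite state set $\mathcal S$, finitely many actions in each state, transition probabilities $P_{a,ss'}$ and an initial distribution $d_0$. State-action pairs are written $j=(s,a)$. Policies may be randomized and history-dependent. The MDP is *unichain* if every deterministic stationary policy has one recurrent class.

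The *flow* of a policy $\pi$ is $x^\pi_t(s,a)=\Pr_\pi(s_t=s,a_t=a)$. It satisfies

$$\sum_a x_0(s,a)=d_0(s),\qquad \sum_a x_{t+1}(s',a)=\sum_{s,a}x_t(s,a)P_{a,ss'}.\tag{1}$$

Conversely, every nonnegative solution of (1) is the flow of the Markov policy $\pi_t(a\mid s)\propto x_t(s,a)$ (Derman and Strauch, 1966). The set of flows is therefore compact under coefficientwise convergence. This convergence implies locally uniform convergence of generating functions in $\mathbb D$.

In terms of $v=\hat x(z)$, equation (1) reads

$$\sum_a v(s',a)-z\sum_{s,a}v(s,a)P_{a,ss'}=d_0(s'),\tag{2}$$

which we abbreviate to $B(z)v=d_0$. For $\gamma\in(0,1)$, the *occupation measures* $\hat x^\pi(\gamma)$ form the polytope $\mathcal X_\gamma=\{v\ge0:B(\gamma)v=d_0\}$. It is the convex hull of the occupation measures of deterministic stationary policies (Altman, 1999, Chapter 3).

### 2.2 Multiobjective Markov Decision Processes

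In a multiobjective MDP (MOMDP), pair $j$ pays a vector in $\mathbb R^D$, with one component per user. These vectors are the rows of a matrix $R$. The discounted return of $\pi$ is $J_\gamma(\pi)=R^\top\hat x^\pi(\gamma)$. Its average reward is $\mu_\pi=\lim_h\frac1h\sum_{t<h}R^\top x^\pi_t$, when this limit exists.

### 2.3 Generalized Gini Social Welfare Function

Fix weights $w_1>\dots>w_D>0$ with sum 1. GGF (Weymark, 1981) gives the largest weights to the worst-off users:

$$\mathrm{GGF}(u)=\min_{\sigma}\sum_i w_{\sigma(i)}u_i,\tag{3}$$

where $\sigma$ ranges over permutations. A policy is *GGF-$\gamma$-optimal* if it maximizes $\mathrm{GGF}(J_\gamma(\pi))$. It is *GGF-average-optimal* if it maximizes $\mathrm{GGF}(\mu_\pi)$ among the policies for which $\mu_\pi$ exists.

## 3 Fair Policies for Many Discount Factors

The *loss* of a policy at $\gamma$ is

$$\ell_\gamma(\pi)=\max_{v\in\mathcal X_\gamma}\mathrm{GGF}(R^\top v)-\mathrm{GGF}(J_\gamma(\pi)).\tag{4}$$

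We say that $\pi$ *serves* $\gamma$ if $\ell_\gamma(\pi)=0$. The *exponent* of $\pi$ is

$$c(\pi)=\liminf_{\gamma\uparrow1}\,(1-\gamma)\log\frac1{\ell_\gamma(\pi)}\in[0,\infty].$$

Our problem is to determine which sets of discount factors one policy can serve, and how small its loss can be at the others. We call an instance *regular* if the maximizer in (4) is unique for all $\gamma$ near 1, and we denote this maximizer by $x^*(\gamma)$.

### 3.1 Theoretical Discussions

We address (i) the classification of instances, (ii) the budget of discount factors, (iii) polynomial barriers and (iv) unichain models. All proofs are in Appendix A.

**Three Types of Instances.** Regularity is generic, and it ties the loss to the distance from a rational function.

**Lemma 3.1.** *For any $P$, $d_0$ and $w$, the instance is regular for Lebesgue-almost every $R$. For a regular instance there are $\gamma_0\in[\frac12,1)$, $m\in\mathbb N$ and $L>0$ such that $x^*$ is a rational function on $(\gamma_0,1)$ and, for all $\pi$ and all $\gamma\in(\gamma_0,1)$,*

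$$(1-\gamma)^m\|\hat x^\pi(\gamma)-x^*(\gamma)\|\le\ell_\gamma(\pi)\le L\|\hat x^\pi(\gamma)-x^*(\gamma)\|.\tag{5}$$

From now on, $x^*(z)$ denotes this rational function. Since $(1-\gamma)x^*(\gamma)$ is a probability vector, it has a limit $\bar x$ as $\gamma\uparrow1$. The pairs in the support $\mathcal I$ of $\bar x$ are called *persistent*. A regular instance is of:

- **type I** if some policy has $\hat x^\pi=x^*$, or equivalently if $x^*$ has a Taylor series at 0 with nonnegative coefficients;
- **type II** if it is not of type I, but some policy has $\hat x^\pi_j=x^*_j$ for every $j\notin\mathcal I$;
- **type III** otherwise.

**Theorem 3.2.** *Consider a regular instance and a strictly increasing sequence $\gamma_n\to1$. A policy that serves $\gamma_n$ for all large $n$:*

- *always exists in type I;*
- *exists in type II if and only if $\sum_n(1-\gamma_n)<\infty$;*
- *never exists in type III.*

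Type I is exactly the case where a Blackwell-optimal policy exists, so it is the only type when $D=1$.

**The Budget of Discount Factors.** For $c\ge0$ and $\Gamma\subset(0,1)$, define the *cost*

$$\kappa(c,\Gamma)=c+\sum_{\gamma\in\Gamma}(1-\gamma).$$

**Theorem 3.3.** *For an instance of type II, there are constants $0<\kappa_-\le\kappa_+<\infty$ such that the following holds for all $c\ge0$ and $\Gamma\subset(\gamma_0,1)$.*

*(a) If $\kappa(c,\Gamma)\le\kappa_-$, then some Markov policy serves every $\gamma\in\Gamma$, is GGF-average-optimal, and has loss $O(e^{-c/(1-\gamma)})$ as $\gamma\uparrow1$. This part also holds in type I.*

*(b) If some policy serves every $\gamma\in\Gamma$ and has exponent at least $c$, then $\kappa(c,\Gamma)\le\kappa_+$.*

*(c) The supremum $c^*=\sup_\pi c(\pi)$ lies in $[\kappa_-,\kappa_+]$ and is attained.*

No spacing condition is imposed on $\Gamma$. Taking $c>0$ in (a) gives a policy whose loss is $o((1-\gamma)^k)$ for every $k$. With one objective and stationary policies, optimality to all orders implies Blackwell optimality (Veinott, 1969). In type II the former is achievable and the latter is not.

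**Polynomial Barriers.** In type III, even unlimited memory cannot produce such fast decay.

**Theorem 3.4.** *For an instance of type III, there is $k\in\mathbb N$ such that every policy satisfies $\liminf_{\gamma\uparrow1}\ell_\gamma(\pi)/(1-\gamma)^k>0$. Some policy satisfies $\ell_\gamma(\pi)=O(1)$.*

In type II, fast decay needs infinite memory. A policy has *memory $M$* if it is implemented by a time-homogeneous, possibly randomized automaton with $M$ states.

**Lemma 3.5.** *For an instance of type II there is $b\in\mathbb N$ such that every policy with memory $M$ serves at most $M|\mathcal S|+b$ points of $(\gamma_0,1)$ and has loss $\Omega((1-\gamma)^{M|\mathcal S|+b+m})$.*

**Unichain Models.** The last result of this section removes type III from the most commonly studied class of models.

**Theorem 3.6.** *If the MDP is unichain, then for almost every $R$ the instance is of type I or II.*

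Together with Theorem 3.3(a), this gives the following.

**Corollary 3.7.** *For a unichain MDP and almost every $R$, there is $\kappa_->0$ such that, whenever $\sum_{\gamma\in\Gamma}(1-\gamma)\le\kappa_-$, one Markov policy is GGF-average-optimal and GGF-$\gamma$-optimal for every $\gamma\in\Gamma$.*

Take $\Gamma=\{\gamma\}$ with $\gamma$ near 1. In these instances, the approximation error studied by Siddique et al. (2020, Theorem 3.6) then comes entirely from the restriction to stationary policies.

The proof of Theorem 3.2 uses GGF only through Lemma 3.1. Replacing the loss by the distance in (5) shows that the theorem holds for any criterion whose optimal occupation measure is unique and rational near 1. This covers max-min welfare and constrained MDPs when their optimum is unique.

## 4 Algorithm

We now describe the policy of Theorem 3.3(a), assuming that the model is known. A base policy first creates slack on the persistent pairs. Small deviations, spread over an infinite future, then cancel its error at the required discount factors.

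**Base Policy.** Let $\bar d(s)=\sum_a\bar x(s,a)$, let $\bar{\mathcal S}$ be the support of $\bar d$, and let $\bar\pi(a\mid s)=\bar x(s,a)/\bar d(s)$ on $\bar{\mathcal S}$. Multiplying (2) by $1-\gamma$ and letting $\gamma\uparrow1$ gives $B(1)\bar x=0$. Thus $\bar d$ is invariant under $\bar\pi$, and $\bar{\mathcal S}$ is a union of recurrent classes.

A class $C$ of period $p_C$ splits into cyclic subclasses $C_0,\dots,C_{p_C-1}$. A *track* of $C$ is a sequence of sets $\tau_t=C_{(i+t)\bmod p_C}$, for a fixed $i$. At each time the tracks partition $\bar{\mathcal S}$, and persistent pairs keep the process on its track. Let $p$ be a common multiple of the periods.

**Lemma 4.1.** *In types I and II, there are a flow $x^1$, a time $T_1$, a number $\delta>0$ and a set of "live" tracks, with at least one in each class, such that:*

*(a) $y=x^*-\hat x^1$ is zero outside $\mathcal I$ and extends analytically to a neighborhood of 1;*

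*(b) $x^1_t(s,a)\ge\delta$ if $t>T_1$, $(s,a)\in\mathcal I$ and $s\in\tau_t$ for a live track $\tau$;*

*(c) the time averages of $x^1_t$ converge to $\bar x$.*

**Filter.** The size of the deviations is governed by

$$K_{c,\Gamma}(z)=\exp\Big(-\frac c2\,\frac{1+z}{1-z}\Big)\prod_{\gamma\in\Gamma}\frac{\gamma-z}{1-\gamma z}.\tag{6}$$

When the cost is finite, this function is analytic and bounded by 1 in $\mathbb D$. It vanishes on $\Gamma$ and is $O(e^{-c/(1-\gamma)})$ as $\gamma\uparrow1$. Nevertheless $K_{c,\Gamma}(0)\ge1-\kappa(c,\Gamma)$, which forces its other Taylor coefficients to be small. This leads to an interpolation result.

**Lemma 4.2.** *Let $\phi$ be analytic near 1 and real on the real axis, and let $\eta>0$. There is $\kappa_0>0$ such that, whenever $\kappa(c,\Gamma)\le\kappa_0$, some real sequence with $|\psi_n|\le\eta$ and $\psi_n\to0$ satisfies*

$$\hat\psi=\phi\ \text{ on }\Gamma,\qquad \hat\psi(\gamma)-\phi(\gamma)=O(e^{-c/(1-\gamma)})\ \text{ as }\gamma\uparrow1.$$

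**Correction.** For $j=(s,a)\in\mathcal I$, consider two flows started at $s$. The first plays $a$ and then follows $\bar\pi$, and the second follows $\bar\pi$ throughout. Let $g^j$ be the first minus the second, with $g^j_n=0$ for $n<0$.

Choose a time $t_j>T_1$ at which $s$ is on a live track. Apply Lemma 4.2 to

$$\phi^j(\zeta)=\zeta^{-t_j/p}\,y_j(\zeta^{1/p}),$$

with exponent $pc$ and set $\{\gamma^p:\gamma\in\Gamma\}$, to obtain $\psi^j$. The final policy is $\pi_t(a\mid s)\propto x_t(s,a)$, where

$$x_t=x^1_t+\sum_{j\in\mathcal I}\sum_{n\ge0}\psi^j_n\,g^j_{t-t_j-np}.\tag{7}$$

## 5 Examples

Two exactly solvable models answer the following questions: **(A)** How large is the budget in a simple case? **(B)** Does Corollary 3.7 extend to weakly communicating models? Both have two users. With $\Delta=w_1-w_2$, we have $\mathrm{GGF}(J)=\frac12(J_1+J_2)-\frac\Delta2|J_1-J_2|$.

**Question (A).** The initial state has one action, which pays $(1,0)$ and leads to an absorbing state. There, two actions pay $(1,0)$ and $(0,1)$. Let $u_t$ be the expected reward of user 1 minus that of user 2 at time $t$. Then $u_0=1$, and each later $u_t$ can be chosen freely in $[-1,1]$. For $\gamma\ge\frac12$, the loss is $\frac\Delta2|\hat u(\gamma)|$.

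The optimal occupations of the two actions are $\frac1{2(1-z)}-1$ and $\frac1{2(1-z)}$. The first has a negative constant term, and the only non-persistent pair is forced. The instance is therefore of type II. After a small perturbation of $R$, the optimum is still the unique point with $J_1=J_2$ and the constant term is still negative, so the type is unchanged.

A stationary policy serves at most one $\gamma\ge\frac12$, and it serves none if it is average-optimal. In contrast, take $\hat u=K_{c,\Gamma}/K_{c,\Gamma}(0)$. By fact (F4) in the appendix, its coefficients lie in $[-1,1]$ whenever $K_{c,\Gamma}(0)\ge\frac23$. They tend to 0 because $\hat u$ is bounded. Hence $\kappa_-=\frac13$ is admissible.

For instance, $c=\frac12$ and $\Gamma=\{0.9,\,0.99,\,0.999,\dots\}$ give $K_{c,\Gamma}(0)\ge\frac89e^{-1/4}>\frac23$. The resulting policy is exactly optimal for all these discount factors and for the average reward. Its loss at any other $\gamma\ge\frac12$ is at most $e^{-\gamma/(2-2\gamma)}$, which is below $10^{-43}$ at $\gamma=0.995$.

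**Question (B).** There are two states, and the process starts in $s_1$. Staying in $s_1$ pays $(1,0)$, staying in $s_2$ pays $(0,1)$, and switching pays nothing. Let $\alpha$ and $\beta$ be the occupations of the switches $s_1\to s_2$ and $s_2\to s_1$. By (2),

$$(1-\gamma)J_1=1-\alpha+\gamma\beta,\qquad(1-\gamma)J_2=\gamma\alpha-\beta .$$

Put $\theta=\alpha-\beta-\frac1{1+\gamma}$. For $\gamma$ near 1, substitution gives

$$\ell_\gamma=\beta+\frac\theta2+\frac{\Delta(1+\gamma)}{2(1-\gamma)}|\theta| .$$

The unique optimum has $\beta=0$ and $\alpha=1/(1+\gamma)$. This non-persistent occupation decreases with $\gamma$, which is impossible for a fixed policy. The instance is of type III.

Every $\gamma$-optimal policy switches with probability at least $1/(1+\gamma)>\frac12$ and never returns. It is thus not average-optimal, since a fair coin tossed at time 0 yields average reward $(\frac12,\frac12)$.

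Type III also survives small perturbations of $R$. For $\gamma$ near 1, choose $\lambda\in(w_2,w_1)$ so that $\lambda J_1+(1-\lambda)J_2$ does not depend on $\alpha$. This sum decreases with $\beta$, because raising both $\alpha$ and $\beta$ replaces stays by switches. It bounds GGF from above, with equality exactly when $J_1=J_2$. So the optimum still has $\beta=0$ and $J_1=J_2$. Then $\alpha$ is a ratio of affine functions close to $1/(1+\gamma)$, and it is still finite and decreasing at 1.

In the unperturbed model, the stationary $\gamma$-optimal policy leaves $s_1$ with probability $1-\gamma$ per step. Its average reward is $(0,1)$, so its error does not vanish as $\gamma\uparrow1$, contrary to the comment following Corollary 3.7 of Siddique et al. (2020). The spectral radius $\sigma$ of this policy in their bound equals $1/(1-\gamma)$, and their hypothesis $\gamma>\sigma/(\sigma+1)$ never holds. None of our proofs uses that bound.

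## 6 Related Work

GGF optimization for a fixed discount factor was solved by linear programming by Ogryczak, Perny and Weng (2013). Later work on fair reinforcement learning considers expected welfare (Fan et al., 2023) and max-min welfare (Park et al., 2024), again for one discount factor. Several discount factors appear in Feinberg and Shwartz (1995), Pitis (2023) and Bahmani et al. (2026), where they also make non-stationary policies necessary. There they are combined in one optimization problem, whereas we require optimality for each separately.

The closest MDP results concern constraints. Altman and Shwartz (1991) give conditions under which discounted optima converge to average optima. Altman, Hordijk and Kallenberg (1996) show that the optimal value is piecewise rational in $\gamma$, and Lemma 3.1 is a routine argument of that kind. These works follow an optimizer that changes with $\gamma$. Stationary average-optimal policies need not exist under constraints (see Yu, Baek and Lee, 2026, for a two-state example). Blackwell-optimal policies can also fail to exist in robust MDPs (Grand-Clément, Petrik and Vieille, 2023). We know of no earlier characterization of the sets of discount factors that a single fair or constrained policy can serve.

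The analytic ideas come from approximation theory. For Konyagin's fair duel problem, Güntürk (2005) constructed power series with $\pm1$ coefficients that decay like $e^{-c/(1-\gamma)}$. A theorem of Borwein, Erdélyi and Kós (1999) shows that this order is optimal. The exponential order in our first example is therefore theirs. The summability condition is Blaschke's condition, which also underlies the Müntz–Szász theorem. Our contribution is the classification for controlled Markov chains, including the criterion separating types II and III, the polynomial barrier, and the realization of the interpolants by policies.

## 7 Conclusion

We determined which sequences of discount factors one fair policy can eventually serve, for every finite MOMDP with a unique optimum. They are all sequences, the summable ones, or none. The classification does not cover the null set of rewards with several optimal occupation measures, and we have not computed the best budget constants. Learning these policies from samples also remains open.

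## References

- Altman, E. *Constrained Markov Decision Processes*. Chapman & Hall, 1999.
- Altman, E., Hordijk, A., and Kallenberg, L. On the value function in constrained control of Markov chains. *Math. Methods Oper. Res.*, 1996.
- Altman, E. and Shwartz, A. Sensitivity of constrained Markov decision processes. *Ann. Oper. Res.*, 1991.
- Bahmani, S., Paul, S., Schewe, S., Tasdighi Kalat, S., and Trivedi, A. Social welfare under heterogeneous time preferences. arXiv:2605.12251, 2026.
- Blackwell, D. Discrete dynamic programming. *Ann. Math. Statist.*, 1962.
- Bochnak, J., Coste, M., and Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.
- Borwein, P., Erdélyi, T., and Kós, G. Littlewood-type problems on [0,1]. *Proc. London Math. Soc.*, 1999.
- Derman, C. and Strauch, R. A note on memoryless rules for controlling sequential control processes. *Ann. Math. Statist.*, 1966.
- Fan, Z., Peng, N., Tian, M., and Fain, B. Welfare and fairness in multi-objective reinforcement learning. *AAMAS*, 2023.
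- Feinberg, E. and Shwartz, A. Constrained Markov decision models with weighted discounted rewards. *Math. Oper. Res.*, 1995.
- Grand-Clément, J., Petrik, M., and Vieille, N. Beyond discounted returns: Robust Markov decision processes with average and Blackwell optimality. arXiv:2312.03618, 2023.
- Güntürk, C. S. Approximation by power series with ±1 coefficients. *Int. Math. Res. Not.*, 2005.
- Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- Ogryczak, W., Perny, P., and Weng, P. A compromise programming approach to multiobjective Markov decision processes. *Int. J. Inf. Technol. Decis. Mak.*, 2013.
- Park, G., Byeon, W., Kim, S., Havakuk, E., Leshem, A., and Sung, Y. The max-min formulation of multi-objective reinforcement learning: From theory to a model-free algorithm. *ICML*, 2024.
- Pitis, S. Consistent aggregation of objectives with diverse time preferences requires non-Markovian rewards. arXiv:2310.00435, 2023.
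- Siddique, U., Weng, P., and Zimmer, M. Learning fair policies in multiobjective (deep) reinforcement learning with average and discounted rewards. *ICML*, 2020.
- Veinott, A. Discrete dynamic programming with sensitive discount optimality criteria. *Ann. Math. Statist.*, 1969.
- Weymark, J. Generalized Gini inequality indices. *Math. Social Sci.*, 1981.
- Yu, K., Baek, B., and Lee, D. Learning weakly communicating average-reward CMDPs: Strong duality and improved regret. arXiv:2605.11586, 2026.

## Appendix A: Proofs

We use four classical facts.

**(F1) Semialgebraic sets** (Bochnak et al., 1998, Chapter 2). A subset of $\mathbb R$ defined by a first-order formula in polynomial inequalities is a finite union of points and intervals. A positive function on $(\gamma_0,1)$ whose graph is so defined exceeds some power of $1-\gamma$ near 1.

**(F2) Pringsheim's theorem.** A power series with nonnegative coefficients and radius of convergence 1 is singular at 1.

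**(F3) Phragmén–Lindelöf principle.** Let $F$ be analytic in a sector of opening $\pi/a$, with $\limsup|F|\le M$ at every finite boundary point. If $F(u)=O(e^{|u|^{a'}})$ for some $a'<a$, then $|F|\le M$.

**(F4) Carathéodory's inequality.** If $g$ is analytic in $\mathbb D$ and $\operatorname{Re}g\ge0$, then its Taylor coefficients satisfy $|g_t|\le2\operatorname{Re}g(0)$ for $t\ge1$. We apply it to $g=1-K_{c,\Gamma}$.

### Proof of Lemma 3.1

*Regularity.* Replacing $R$ by $R+u\mathbf 1^\top$ adds $u^\top v$ to the objective in (4). For fixed $\gamma$, the optimal value is a convex function of $u$, and every maximizer is a subgradient. The maximizer is therefore unique for almost every $u$. By Fubini's theorem, for almost every $R$ it is unique at all points $\gamma=1-1/n$, $n\ge2$. By (F1), it is then unique on an interval ending at 1.

*Rationality.* By (3), the problem is the linear program of maximizing $t$ subject to $v\in\mathcal X_\gamma$ and $t\le\sum_iw_{\sigma(i)}(R^\top v)_i$ for all $\sigma$. Its unique optimum is a vertex. It thus solves one of finitely many nonsingular square subsystems, whose coefficients are affine in $\gamma$. By (F1), one subsystem works for all $\gamma$ near 1, and Cramer's rule shows that $x^*$ is rational there.

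*Inequality (5).* The upper bound holds because GGF is Lipschitz. For the lower bound, fix $\gamma$ and cover $\mathcal X_\gamma$ by finitely many subpolytopes on which the loss is affine. The ratio of the loss to the distance from $x^*(\gamma)$ is positive at each of their vertices other than $x^*(\gamma)$. By convexity of the norm, the least of these ratios is a valid constant on all of $\mathcal X_\gamma$. The largest valid constant in $(0,1]$ is thus a positive semialgebraic function of $\gamma$, and (F1) applies. ∎

### Proof of Lemma 4.2

Write $K=K_{c,\Gamma}$ and $\kappa=\kappa(c,\Gamma)$. Suppose that $|z|\le2$ and $|1-z|\ge4\kappa$. For $\gamma\in\Gamma$ we have $|1-\gamma z|\ge|1-z|/2$, so

$$\Big|\frac{\gamma-z}{1-\gamma z}-1\Big|=\frac{(1-\gamma)|1+z|}{|1-\gamma z|}\le\frac{6(1-\gamma)}{|1-z|}.$$

The argument of the exponential in (6) has modulus at most $6c/|1-z|$. Hence the product converges uniformly on this region and $|K(z)-1|\le e^{6\kappa/|1-z|}-1$, which gives

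$$|K(z)-1|\le\frac{14\kappa}{|1-z|}.\tag{8}$$

Inequality (8) also holds on the rest of $\mathbb D$, where $|K-1|\le2$ and $|1-z|<4\kappa$.

Choose $r\le\frac13$ so that $\phi$ is analytic on a neighborhood of $\{|z-1|\le3r\}$, and let $\kappa\le r/28$. The constants in $O(\kappa)$ below depend only on $\phi$ and $r$. By (8), the function $h=\phi\cdot(1/K-1)$ is analytic and $O(\kappa)$ on the annulus $r\le|z-1|\le3r$.

Cauchy's formula on the two boundary circles gives $h=h_++h_-$, with $h_+$ analytic for $|z-1|<3r$ and $h_-$ analytic for $|z-1|>r$. It also gives $h_+=O(\kappa)$ for $|z-1|\le2r$, and $h_-=O(\kappa)$ for $|z-1|\ge2r$. Define on $\mathbb D$

$$\hat\psi=\begin{cases}\phi\,(1-K)-Kh_+&\text{if }|z-1|<3r,\\ Kh_-&\text{if }|z-1|>r.\end{cases}$$

The two formulas agree on the overlap because $Kh=\phi(1-K)$. So $\hat\psi$ is analytic in $\mathbb D$, and its Taylor coefficients $\psi_n$ are real by conjugation symmetry. For $|z-1|<3r$ we have $\hat\psi-\phi=-K(\phi+h_+)$. Since $\Gamma\subset[1-\kappa,1)$, this proves both displayed claims of the lemma.

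It remains to bound the coefficients. By (8), $(\phi-\phi(1))(1-K)=O(\kappa)$ for $|z-1|\le2r$, and $1-K=O(\kappa)$ for $|z-1|\ge2r$. Therefore

$$\hat\psi-\phi(1)(1-K)=O(\kappa)\quad\text{uniformly on }\mathbb D,$$

and the coefficients of this difference are $O(\kappa)$ by Cauchy's estimate. Those of $1-K$ have modulus at most $2(1-K(0))\le2\kappa$ by (F4). Hence $|\psi_n|\le\eta$ for small $\kappa$. Finally, $\hat\psi$ is bounded, so its coefficients are square-summable and tend to 0. ∎

### Proof of Lemma 4.1

Let $x^0$ be a flow with $\hat x^0_j=x^*_j$ for all $j\notin\mathcal I$. For such $j$, the function $x^*_j$ has no pole at 1. By (F2), $x^0_t(j)=O(\rho^t)$ for some $\rho<1$.

Let $\nu_{\tau,t}$ be the normalized restriction of $\bar d$ to $\tau_t$, and let $\bar P$ be the transition matrix of $\bar\pi$. Then $\nu_{\tau,t}\bar P=\nu_{\tau,t+1}$. After increasing $\rho<1$ if necessary, the convergence theorem for finite periodic chains gives, for every row vector $u$ supported on $\tau_t$,

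$$u\bar P^n=\Big(\sum_su(s)\Big)\nu_{\tau,t+n}+O(\rho^n\|u\|).\tag{9}$$

*Step 1: live tracks.* Mass enters or leaves a track only through non-persistent pairs. So under $x^0$, the probability that $s_t\in\tau_t$ is $\lambda_\tau+O(\rho^t)$ for some $\lambda_\tau\ge0$. This probability is the same for every flow that agrees with $x^0$ outside $\mathcal I$. Call $\tau$ live if $\lambda_\tau>0$.

The vector $x^*(\gamma)-\hat x^0(\gamma)$ is supported on $\mathcal I$ and annihilated by $B(\gamma)$. Summing the rows indexed by a class $C$ shows that its entries over $C$ sum to zero. Multiplying by $1-\gamma$ and letting $\gamma\uparrow1$ yields

$$\sum_{\tau\text{ track of }C}\lambda_\tau=\bar d(C)>0.\tag{10}$$

In particular, each class has a live track.

*Step 2: spreading the mass.* By compactness, there is a sequence of multiples $T$ of $p$, tending to infinity, along which $(x^0_{T+t})_{t\ge0}$ converges coefficientwise to some $\xi$. This limit is a flow for its own initial distribution. It is supported on $\mathcal I$ and gives mass $\lambda_\tau$ to each track.

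Let $\xi'$ be the flow of $\bar\pi$ from the same initial distribution. By (9), there is $N$ such that the state distribution of $\xi'_N$ is at least $\frac12\lambda_\tau\nu_{\tau,N}$ on every track. For large $T$ in the sequence, $x^0_{T+t}\ge\frac12\xi_t$ for all $t\le N$. Put $T_1=T+N$ and

$$x^1_t=x^0_t\quad(t<T),\qquad x^1_{T+t}=x^0_{T+t}+\tfrac12(\xi'_t-\xi_t)\quad(0\le t\le N).$$

This is nonnegative and satisfies (1) up to time $T_1$. It differs from $x^0$ only on persistent pairs of live tracks, and $x^1_{T_1}\ge\frac12\xi'_N$.

*Step 3: continuation.* For $t>T_1$, keep $x^1_t=x^0_t$ except on persistent pairs of live tracks. At a state $s$ of a live track, let $u_t(s)$ be the mass arriving from $x^1_{t-1}$, minus $\sum_{a:(s,a)\notin\mathcal I}x^0_t(s,a)$. Set $x^1_t(s,a)=u_t(s)\bar\pi(a\mid s)$ for $(s,a)\in\mathcal I$. Equation (1) holds at these states by construction. It holds at the other states because their inflow is unchanged.

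On a live track, with constants independent of $T$,

$$u_{T_1+1}\ge\tfrac14\lambda_\tau\nu_{\tau,T_1+1}-O(\rho^T),\qquad u_{t+1}=u_t\bar P+O(\rho^t).$$

The matrix $\bar P$ preserves order and does not increase the $\ell^1$ norm. Hence $u_t\ge\frac14\lambda_\tau\nu_{\tau,t}-O(\rho^T)$ for all $t>T_1$. For $T$ large enough, $x^1$ is therefore a flow and satisfies (b).

*Step 4: asymptotics.* By (9), the recursion for $u_t$ and Step 1, $u_t-\lambda_\tau\nu_{\tau,t}$ decays geometrically. So does the mass of every track that is not live. Thus $x^1_t$ is a $p$-periodic sequence plus a geometrically decaying one.

At a pair $(s,a)$ with $s\in\tau_t\subseteq C$, the periodic part equals $\lambda_\tau\,p_C\,\bar x(s,a)/\bar d(C)$. By (10), its mean over a period is $\bar x(s,a)$. This proves (c), and it shows that $\hat x^1-\bar x/(1-z)$ is analytic at 1. The same is true of $x^*-\bar x/(1-z)$, which proves (a). ∎

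### Proof of Theorem 3.3(a)

Each $g^j$ solves (1) with $d_0$ replaced by 0 and is supported on $\mathcal I$. If $j=(s,a)$ and $s\in\tau_t$, then $g^j_n$ is supported on the states of $\tau_{t+n}$. By (9), $\|g^j_n\|=O(\rho^n)$. So $G=1+\sum_{j,n}\|g^j_n\|$ is finite.

We need a form of the performance-difference identity (Kakade and Langford, 2002). If $v$ is supported on $\mathcal I$ and $B(\gamma)v=0$, then

$$v=\sum_{j\in\mathcal I}v_j\,\hat g^j(\gamma).\tag{11}$$

To see this, let $(\Lambda v)(s,a)=v(s,a)-\bar\pi(a\mid s)\sum_{a'}v(s,a')$. The map $\Lambda$ annihilates every step played according to $\bar\pi$, so $\Lambda\hat g^j(\gamma)=\Lambda e_j$, where $e_j$ is the unit vector of pair $j$. The difference of the two sides of (11) is thus annihilated by both $\Lambda$ and $B(\gamma)$. Its state marginal $u$ then satisfies $u=\gamma u\bar P$. Hence $u=0$, and the difference vanishes.

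Now carry out the construction of Section 4 with $\eta=\delta/G$. Since $1-\gamma^p\le p(1-\gamma)$, the cost passed to Lemma 4.2 is at most $p\,\kappa(c,\Gamma)$. The finitely many functions $\phi^j$ do not depend on $(c,\Gamma)$. So there is $\kappa_->0$ such that the lemma applies to all of them whenever $\kappa(c,\Gamma)\le\kappa_-$.

The sequence (7) satisfies (1). Its correction term has norm at most $\delta$, and it is supported on persistent pairs of live tracks after time $T_1$. By Lemma 4.1(b), $x$ is nonnegative and hence a flow. Applying (11) to $y(\gamma)$ gives, for $\gamma$ near 1,

$$\hat x(\gamma)-x^*(\gamma)=\sum_{j\in\mathcal I}\gamma^{t_j}\big(\hat\psi^j(\gamma^p)-\phi^j(\gamma^p)\big)\,\hat g^j(\gamma).$$

For $\kappa_-$ small this formula is valid on $\Gamma$, where it vanishes. As $\gamma\uparrow1$ it is $O(e^{-pc/(1-\gamma^p)})$, and thus $O(e^{-c/(1-\gamma)})$. The claims about the loss follow from (5).

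Since $\psi^j_n\to0$, the correction tends to 0, and the policy has average reward $R^\top\bar x$ by Lemma 4.1(c). For any $\pi'$ whose average reward exists, Abel's theorem and the homogeneity of GGF give

$$\mathrm{GGF}(\mu_{\pi'})=\lim_{\gamma\uparrow1}(1-\gamma)\,\mathrm{GGF}(J_\gamma(\pi'))\le\lim_{\gamma\uparrow1}(1-\gamma)\,\mathrm{GGF}(R^\top x^*(\gamma))=\mathrm{GGF}(R^\top\bar x).$$

The policy is therefore GGF-average-optimal. ∎

### Proof of Theorem 3.3(b) and (c)

We first prove a classical factorization bound.

**Lemma A.1.** *Let $f$ be analytic in $\mathbb D$ with $|f|\le M$. Suppose that $f$ vanishes on a finite set $\Gamma\subset(0,1)$, and that $\limsup_{\zeta\uparrow1}(1-\zeta)\log|f(\zeta)|\le-c$ with $c\ge0$. Then $|f|\le M|K_{c,\Gamma}|$ on $\mathbb D$. In particular, $|f(\zeta)|\le Me^{-\kappa(c,\Gamma)/6}$ for $|\zeta|\le\frac12$.*

*Proof.* The variable $u=\frac{1+\zeta}{2(1-\zeta)}=\frac1{1-\zeta}-\frac12$ ranges over the right half-plane. For $0\le c'<c$, the function $F=fe^{c'u}$ satisfies $|F|\le Me^{c'\operatorname{Re}u}$ and is bounded on the positive real axis. By (F3) in each quadrant, $F$ is bounded. By (F3) in the half-plane, $|F|\le M$. Letting $c'\uparrow c$ gives $|fe^{cu}|\le M$, which is also true if $c=0$. By the Schwarz lemma, dividing by each factor $\frac{\gamma-\zeta}{1-\gamma\zeta}$ preserves this bound.

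For $|\zeta|\le\frac12$ we have $\operatorname{Re}u\ge\frac16$, and each factor has modulus at most $\frac{2\gamma+1}{2+\gamma}\le e^{-(1-\gamma)/3}$. This gives the last claim. ∎

Let $q$ be a common polynomial denominator of $x^*$. For a flow $x$ and $\zeta\in\mathbb D$, put

$$f^x(\zeta)=(1-z)^2\,q(z)\,\big(\hat x(z)-x^*(z)\big),\qquad z=\frac{1+\zeta}2 .$$

On the disc $|z-\frac12|<\frac12$ we have $|1-z|^2\le2(1-|z|)$, while $\|\hat x(z)\|\le1/(1-|z|)$. So $\|f^x\|\le M$ on $\mathbb D$, with $M$ independent of $x$.

Because the instance is not of type I, no $f^x$ is identically zero. The quantity $\max_{|\zeta|\le1/2}\|f^x(\zeta)\|$ is thus positive and continuous on the compact set of flows. It is therefore at least some $M_0>0$.

*(b)* Let $x$ be the flow of the policy, and let $\Gamma'\subseteq\Gamma$ be finite. By (5), every component of $f^x$ vanishes at $2\gamma-1$ for $\gamma\in\Gamma'$. Since $1-\zeta=2(1-z)$, every component also satisfies the decay hypothesis of Lemma A.1 with $2c$. The corresponding cost is $2\kappa(c,\Gamma')$, so $M_0\le Me^{-\kappa(c,\Gamma')/3}$. Taking the supremum over $\Gamma'$ proves (b) with $\kappa_+=3\log(M/M_0)$.

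*(c)* Parts (a) and (b) give $\kappa_-\le c^*\le\kappa_+$. Take flows $x^n$ with exponents $c_n\to c^*$, and assume by compactness that they converge to a flow $x$. Lemma A.1 gives

$$\|f^{x^n}(2\gamma-1)\|\le Me^{-c_n\gamma/(1-\gamma)}.$$

In the limit, $f^x$ satisfies this bound with $c^*$. By (5), the policy with flow $x$ has exponent at least $c^*$. ∎

### Proof of Theorem 3.4

Suppose that the first claim fails. By (5), for each $k$ there is then a flow $x^k$ such that $\|\hat x^k(\gamma)-x^*(\gamma)\|=o((1-\gamma)^k)$ along some sequence $\gamma\uparrow1$. Fix $j\notin\mathcal I$ and write $x^*_j(z)=\sum_la_l(z-1)^l$ near 1. We claim that

$$\sum_t\binom tl\,x^k_t(j)=a_l\qquad(0\le l\le k).\tag{12}$$

Assume (12) for all indices below $l$. Then

$$\frac{\hat x^k_j(\gamma)-\sum_{i<l}a_i(\gamma-1)^i}{(\gamma-1)^l}=\sum_tx^k_t(j)\,\frac{\gamma^t-\sum_{i<l}\binom ti(\gamma-1)^i}{(\gamma-1)^l}.$$

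By Taylor's theorem, the last fraction lies between $\binom tl\gamma^t$ and $\binom tl$. As $\gamma\uparrow1$, the right side therefore tends to $\sum_t\binom tlx^k_t(j)\in[0,\infty]$. The left side tends to $a_l$ along the chosen sequence. This proves (12) by induction.

Let $x$ be a subsequential limit of the flows $x^k$. For $k>l$ and $T>l$, equation (12) gives the uniform tail bound

$$\sum_{t\ge T}\binom tl x^k_t(j)\le\frac{l+1}{T-l}\,a_{l+1}.$$

Hence $x$ satisfies (12) for every $l$. By Tonelli's theorem, for small $u>0$,

$$\sum_tx_t(j)(1+u)^t=\sum_la_lu^l=x^*_j(1+u)<\infty .$$

So $\hat x_j$ has radius of convergence greater than 1, and it equals $x^*_j$ by the identity theorem. This holds for all $j\notin\mathcal I$, which contradicts type III.

For the second claim, write $x^*(\gamma)$ as a convex combination, with weights $\lambda_i(\gamma)$, of affinely independent occupation measures of deterministic stationary policies $\pi_i$. By (F1), one set of policies works for all $\gamma$ near 1. By Cramer's rule the weights are rational functions. They are bounded, so $\lambda_i(\gamma)=\lambda_i(1)+O(1-\gamma)$.

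Draw $\pi_i$ with probability $\lambda_i(1)$ at time 0. Occupation measures have norm at most $1/(1-\gamma)$, so that of this policy is within $O(1)$ of $x^*(\gamma)$. Now apply (5). ∎

### Proof of Theorem 3.2

In type I, a policy with $\hat x^\pi=x^*$ serves all of $(\gamma_0,1)$. In type II, apply parts (a) and (b) of Theorem 3.3, with $c=0$, to a tail of the sequence. In type III, Theorem 3.4 shows that every policy has positive loss for all $\gamma$ sufficiently near 1. ∎

### Proof of Lemma 3.5

The state and the memory together form a Markov chain on $M|\mathcal S|$ states. Each $\hat x^\pi_j$ is thus a ratio of polynomials of degree at most $M|\mathcal S|$. Let $b$ bound the degrees of the numerators and denominators of $x^*$. Some component of $\hat x^\pi-x^*$ is a nonzero rational function, with a numerator of degree at most $M|\mathcal S|+b$. This degree bounds both its number of zeros and its order of vanishing at 1. Both claims follow from (5). ∎

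### Proof of Theorem 3.6

For a set $\mathcal J$ of pairs, let $W_{\mathcal J}$ be the space of vectors supported on $\mathcal J$ and annihilated by $B(1)$. A partition of the users into $D-k$ blocks defines $k$ *tie equations* $(R^\top v)_i=(R^\top v)_{i'}$, where $i'$ is the first user of a block and $i$ is another user of that block.

As $R$ varies, the restrictions of these $k$ linear forms to $W_{\mathcal J}$ range linearly over all $k$-tuples of linear forms. If $\dim W_{\mathcal J}\le k$, then for almost every $R$ they have no nonzero common solution in $W_{\mathcal J}$. There are finitely many sets and partitions. We may therefore assume that this holds for all of them and that the instance is regular.

By rationality, the support $\mathcal U$ of $x^*(\gamma)$ and the ranking of the users, including ties, are constant for $\gamma$ near 1. Let $k$ be the number of tie equations of this ranking, and let $\mathcal S_{\mathcal U}$ be the set of states occurring in $\mathcal U$. By (2), $\mathcal S_{\mathcal U}$ contains the support of $d_0$, and pairs in $\mathcal U$ never leave it.

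Suppose that a nonzero $v$ supported on $\mathcal U$ satisfied $B(\gamma)v=0$ and the tie equations. The objective would then be affine on a short feasible segment in direction $v$ centered at $x^*(\gamma)$, contradicting uniqueness. Counting equations gives

$$|\mathcal U|-|\mathcal S_{\mathcal U}|\le k.$$

On the other hand, $\bar x$ is a nonzero solution of the tie equations in $W_{\mathcal I}$, so $\dim W_{\mathcal I}\ge k+1$. The policy $\bar\pi$ has one recurrent class, since two classes would give a deterministic policy with two. The columns of $B(1)$ indexed by $\mathcal I$ span all rows of $\mathrm{Id}-\bar P$, so they have rank at least $|\bar{\mathcal S}|-1$. Therefore

$$|\mathcal I|-|\bar{\mathcal S}|\ge k\ge|\mathcal U|-|\mathcal S_{\mathcal U}|.$$

Each outer term counts the actions used beyond the first, summed over states. Since $\mathcal I\subseteq\mathcal U$, the two sets have the same actions on $\bar{\mathcal S}$, and $\mathcal U$ has exactly one action in each state of $\mathcal S_{\mathcal U}\setminus\bar{\mathcal S}$.

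Let $\pi$ play that action on $\mathcal S_{\mathcal U}\setminus\bar{\mathcal S}$ and follow $\bar\pi$ on $\bar{\mathcal S}$. Both $\hat x^\pi(\gamma)$ and $x^*(\gamma)$ are supported on $\mathcal U$. Persistent pairs never leave $\bar{\mathcal S}$. So the restrictions of the two vectors to $\mathcal U\setminus\mathcal I$ solve the same square system, formed by the rows of (2) indexed by $\mathcal S_{\mathcal U}\setminus\bar{\mathcal S}$. This system is nonsingular because $\gamma<1$. Hence $\hat x^\pi_j=x^*_j$ for all $j\notin\mathcal I$, and the instance is of type I or II. ∎
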